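# A Local Speed Limit for Conjugate Gradient Iterative Hard Thresholding in Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** For sparse vectors, Conjugate Gradient Iterative Hard Thresholding (CGIHT) with restarts becomes the conjugate gradient method once the support is found. We show that this acceleration does not carry over to low rank matrices, where the stepsize is computed on the current column space. We consider Gaussian sensing and random entry sensing of large $m\times n$ matrices of rank $r=o(n)$, with $r\gg\log n$ for entry sensing, and starting points close to the solution. Let $\rho<1$ be the number of degrees of freedom per measurement. If $m/n$ has limit below $2$ and the initial gradient is isotropic, every nondegenerate method that combines past residuals and uses this stepsize needs order $(1-\rho)^{-2}$ iterations to halve the error. CGIHT attains this order, whereas constant parameters achieve $(1-\rho)^{-1}$. The aspect ratio $2$ is sharp for this class of methods. For Gaussian sensing we also compute the asymptotic rate of CGIHT on an open set of starting points. For square matrices it improves on the steepest descent rate by a factor tending to $10/3$ as $\rho\to1$.

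*Keywords:* matrix completion, hard thresholding, conjugate gradient method, lower bounds, Marchenko–Pastur law.

## 1. Introduction

Low rank matrix recovery seeks a matrix $X\in\mathbb R^{m\times n}$ of rank $r$ from $p<mn$ linear measurements $y=\mathcal A(X)$. Such a matrix has $N=r(m+n-r)$ degrees of freedom. Hard thresholding algorithms are observed to succeed even when $\rho=N/p$ is close to one. In that regime the problem is ill conditioned, and the cost of an algorithm depends on whether its iteration count grows like the condition number $\kappa$ or like $\sqrt\kappa$.

Blanchard, Tanner and Wei [4] designed CGIHT to combine the speed of conjugate gradients with the simplicity of hard thresholding. Let $\mathrm{Thr}_r$ denote the best rank $r$ approximation, and let $\mathrm{Proj}_{U_l}(Z)=U_lU_l^*Z$ project onto the column space of $X_l$. The variant they recommend for matrices [4, Alg. 4] is the following.

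**Algorithm 1** CGIHT for matrix completion. Given $X_0$ and $P_{-1}=0$, for $l=0,1,\dots$ **do**

1. $R_l=\mathcal A^*(y-\mathcal A(X_l))$
2. $\beta_l=-\langle\mathcal A\,\mathrm{Proj}_{U_l}R_l,\mathcal A\,\mathrm{Proj}_{U_l}P_{l-1}\rangle/\|\mathcal A\,\mathrm{Proj}_{U_l}P_{l-1}\|^2$, with $\beta_0=0$
3. $P_l=R_l+\beta_lP_{l-1}$
4. $\alpha_l=\langle\mathrm{Proj}_{U_l}R_l,\mathrm{Proj}_{U_l}P_l\rangle/\|\mathcal A\,\mathrm{Proj}_{U_l}P_l\|^2$
5. $X_{l+1}=\mathrm{Thr}_r(X_l+\alpha_lP_l)$

For sparse vectors, the corresponding inner products are eventually taken on the subspace in which the iterates move. For matrices they are not. Step 4 sees a space of dimension $rn$, while Step 5 moves the iterate through a tangent space of dimension $N$. The experiments in [4] show that Alg. 1 is faster than normalized iterative hard thresholding [13], but leave open whether it reaches the $\sqrt\kappa$ scale.

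We show that, locally and in high dimensions, it does not, for either of the sensing ensembles tested in [4]. When $m/n$ has limit below $2$, the obstruction lies in Step 4 alone. No nondegenerate choice of orthogonalization weights, restarts or longer memory removes it. All results concern warm starts, and we make no claim about the initialization $X_0=\mathrm{Thr}_r(\mathcal A^*(y))$.

## 2. Main Contributions

### 2.1 *Setting*

Throughout, $m,n,p\to\infty$ with
$$r=o(n),\qquad \frac{n}{m+n}\to t\in(0,1),\qquad \frac Np\to\rho\in(0,1).$$
Thus $\delta=p/(mn)\to0$, and square matrices have $t=1/2$. We consider two problem classes.

- $\mathcal G$: the sensing matrices have independent $\mathcal N(0,1/p)$ entries, and $X$ is any fixed matrix of rank $r$.
- $\mathcal E$: $\mathcal A$ returns $\delta^{-1/2}$ times the entries in a uniformly random set $\Omega$ of $p$ positions. Here $X=YZ^*$ has independent standard Gaussian factors with $r$ columns, and $r/\log n\to\infty$.

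The normalization of $\mathcal A$ does not affect Alg. 1. Let $T$ be the tangent space to the rank $r$ matrices at $X$, and let $H=\mathrm{Proj}_T\mathcal A^*\mathcal A|_T$. Let $\mu$ be the Marchenko–Pastur law with mean $1$ and ratio $\rho$. It is supported on $[\lambda_-,\lambda_+]$, where $\lambda_\pm=(1\pm\sqrt\rho)^2$, and $\kappa=\lambda_+/\lambda_-$ has order $(1-\rho)^{-2}$.

A *profile* is a continuous function $\varphi:[0,\infty)\to(0,\infty)$. With $\xi$ an independent standard Gaussian vector in $T$, it defines the warm start
$$X_0=\mathrm{Thr}_r(X-\varepsilon E_0),\qquad E_0=N^{-1/2}\varphi(H)\xi. \tag{2.1}$$
Put $q(\varphi)=\int\lambda\varphi^2d\mu/\int\varphi^2d\mu$.

The *standard profile* $\varphi(\lambda)=1/\max(\lambda,\lambda_-)$ makes the initial gradient $HE_0$ asymptotically isotropic. It corresponds to the usual test of a linear solver on a random right hand side. Since $\int\lambda^{-1}d\mu=(1-\rho)^{-1}$ and $\int\lambda^{-2}d\mu=(1-\rho)^{-3}$, it has $q=(1-\rho)^2$.

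We measure progress by
$$e_l=\lim_{\varepsilon\to0}\frac{\|X_l-X\|_F}{\|X_0-X\|_F}.$$
Limits in the dimension are in probability with $l$ fixed, and "with high probability" means with probability tending to one.

### 2.2 *A speed limit for the column space stepsize*

DEFINITION 2.1 A *column space method* performs Steps 1, 4 and 5 of Alg. 1 with directions $P_l=\sum_{j\le l}c_{lj}R_j$. The coefficients may depend on all the data, including $X$. We require only nondegeneracy: for each $l$, with high probability, the $c_{lj}$ have finite limits as $\varepsilon\to0$ and $\varepsilon^{-1}\mathrm{Proj}_{U_l}P_l$ has a nonzero limit.

Let $c_t=\min(2-2t,\,6t-2)$. This equals $1$ for square matrices and is positive exactly when $\lim m/n<2$.

THEOREM 2.2 (Speed limit, and sharpness of the aspect ratio.) Consider either problem class.

(a) If $t>1/3$, then for every column space method, every profile and every $l$,
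$$e_l\ \ge\ 1-\sqrt{l\,q(\varphi)/c_t}-o(1). \tag{2.2}$$
For the standard profile, halving the error therefore takes at least $c_t/(4(1-\rho)^2)$ iterations with high probability.

(b) If $t<1/3$, there are $\rho_0<1$ and $C$, depending only on $t$, with the following property. For $\rho\in[\rho_0,1)$, the standard profile and every integer $K\ge C$, some column space method has $e_l\le C\rho^{K/2}+o(1)$ at an iteration $l\le K+C\log\frac1{1-\rho}$.

Part (a) also covers CGIHT projected [4, Alg. 5] with any fixed restarting parameter; see Sec. 4.2. The next statement shows that the bound is caused by the stepsize and not by the starting point.

PROPOSITION 2.3 Replace Steps 2 and 4 of Alg. 1 by $\beta_l=\rho$ and $\alpha_l=1$. For either problem class, every $t$ and the standard profile,
$$e_l^2\to\rho^l(1+\rho-\rho^{l+1})\le2\rho^l .$$

### 2.3 *The convergence rate of CGIHT*

Alg. 1 attains the order in Thm. 2.2(a), and its limiting error decreases linearly for every $\rho<1$.

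THEOREM 2.4 Let $t>1/3$. Then Alg. 1 is a column space method, and $e_l$ converges to a deterministic limit $\bar e_l(\varphi)$ which is the same for $\mathcal G$ and $\mathcal E$. Moreover,
$$\bar e_l(\varphi)^2\le\frac{q(\varphi)}{\lambda_-}\Big(1+\frac{c_t\lambda_-}{16}\Big)^{-\lfloor l/2\rfloor}. \tag{2.3}$$

The standard profile has $q/\lambda_-\le4$. Its limiting halving time is therefore $\Theta(\kappa)$ for CGIHT, with constants depending only on $t$, compared with $O(\sqrt\kappa)$ in Prop. 2.3.

The loss can persist for all iterations. Define
$$M(\lambda)=t\lambda+1-t,\qquad a_\pm=\lambda_\pm/M(\lambda_\pm),$$
and let $\gamma$ be the larger root of
$$\chi(x)=x^2-\frac{a_+-a_-}{2}\,x+\frac{a_++a_-}{2}-1. \tag{2.4}$$

THEOREM 2.5 (Asymptotic rate of Alg. 1.) Suppose $t(4-\rho)<3$, which holds for every $\rho$ if $t\le3/4$. Then $\sqrt\rho<\gamma<1$, and for fixed $t$,
$$1-\gamma\sim\frac{1+3t}{6t(1-t)}(1-\sqrt\rho)^2\qquad(\rho\to1). \tag{2.5}$$

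(a) For class $\mathcal G$ and any $\eta>0$, with high probability there is a relatively open set of rank $r$ starting points, with $X$ in its closure, from which Alg. 1 is well defined for all $l$ and
$$\Big|\lim_{l\to\infty}\|X_l-X\|_F^{1/l}-\gamma\Big|<\eta .$$

(b) For either class, if also $t>1/3$, then $\liminf_{l\to\infty}\big(\sup_\varphi\bar e_l(\varphi)\big)^{1/l}\ge\gamma$.

Part (a) concerns the nonlinear algorithm as $l\to\infty$, with the dimension and the starting point held fixed.

### 2.4 *Discussion and prior art*

The matrix recovery guarantee in [4] applies to the projected variant and requires small restricted isometry constants. Wei, Cai, Chan and Leung [16] compute $\alpha_l$ and $\beta_l$ on the full tangent space and prove a guarantee for a restarted method. These results are upper bounds on the error and do not decide whether acceleration occurs.

The closest results on exact rates concern prescribed parameters. Vu, Chunikhina and Raich [14] determine the local rate of hard thresholding with unit stepsize and evaluate it by random matrix theory. Vu and Raich [15] show that Polyak's heavy ball method [10] accelerates hard thresholding locally; see also [6]. For Wishart linear systems, the calculation behind Prop. 2.3 belongs to the known average case theory [5, 8], and we include it as a benchmark. We are not aware of an earlier lower bound for general directions under Step 4, or of a rate formula for Alg. 1.

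Several ideas in the proofs have earlier sources. Deriving a square root displacement bound from an energy inequality is standard for gradient flows [2]. Orbits on the two extreme eigenvectors, and their stability, appear in the study of steepest descent by Akaike [1] and by Pronzato, Wynn and Zhigljavsky [12]. Powell [11] studied the loss of finite termination when conjugate gradients is started with a nonstandard direction. Marchenko–Pastur limits for related sparse block matrices appear in [9], and the resolvent method used below is classical [3, 7].

## 3. Rate Comparisons

Table 1 lists the number of iterations per decimal digit implied by three rates for square matrices. The entries are evaluations of formulae, not simulations.

| $\rho$ | $\frac{\sqrt\kappa-1}{\sqrt\kappa+1}=\sqrt\rho$ | CGIHT rate $\gamma$ | $\frac{\kappa-1}{\kappa+1}=\frac{2\sqrt\rho}{1+\rho}$ |
|---|---|---|---|
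| 0.5 | 6.6 | 16.4 | 39.1 |
| 0.8 | 20.6 | 125 | 371 |
| 0.9 | 43.7 | 528 | 1660 |

TABLE 1. Iterations needed to reduce the error by a factor of ten, for $t=1/2$.

By (2.5), the ratio of the last two columns tends to $10/3$ as $\rho\to1$, while the ratio of the CGIHT column to the conjugate gradient column is unbounded. A substantial gain over steepest descent, such as that observed in [4], is thus compatible with an iteration count proportional to $\kappa$.

RECOMMENDATION To improve the local complexity of CGIHT for nearly square matrices, the stepsize should be changed. Adjusting the combination of past residuals is not enough.

## 4. Proof of main results

We first reduce the iteration to a model in $L^2(\mu)$ and then analyse that model.

### 4.1 *Linearization and the effective Hessian*

Let $U$ and $V$ hold the left and right singular vectors of $X$, and let $\Pi$ be the restriction of $\mathrm{Proj}_U$ to $T$. It is an orthogonal projection of rank $rn$, and $\mathrm{Proj}_U$ vanishes on $T^\perp$.

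The map $\mathrm{Thr}_r$ is smooth near $X$, with derivative $\mathrm{Proj}_T$ at $X$; see [14, Prop. 1] for the expansion. By induction, for a column space method $\varepsilon^{-1}(X-X_l)$ and $\varepsilon^{-1}\mathrm{Proj}_TP_l$ have limits $E_l,D_l\in T$. With $G_l=HE_l$, these satisfy
$$D_l\in\mathrm{span}(G_0,\dots,G_l),\qquad E_{l+1}=E_l-\frac{\langle\Pi G_l,\Pi D_l\rangle}{\langle\Pi D_l,H\Pi D_l\rangle}D_l, \tag{4.1}$$
and $e_l=\|E_l\|/\|E_0\|$. The following lemma shows that this line search uses $M(H)$ in place of $H$.

LEMMA 4.1 For either class, $\|H\|=O(1)$ with high probability. If $f,h$ are continuous, $u=N^{-1/2}f(H)\xi$ and $v=N^{-1/2}h(H)\xi$, then
$$\langle u,v\rangle\to\int fh\,d\mu,\quad \langle\Pi u,\Pi v\rangle\to t\int fh\,d\mu,\quad \langle\Pi u,H\Pi v\rangle\to t\int fhM\,d\mu. \tag{4.2}$$
For class $\mathcal G$, the extreme eigenvalues of $H$ tend to $\lambda_\pm$. On the corresponding unit eigenvectors, the matrices of the last two forms tend to $tI$ and $t\,\mathrm{diag}(M(\lambda_-),M(\lambda_+))$.

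*Proof for class $\mathcal G$.* The operator $H$ is Wishart. Its empirical spectral law tends to $\mu$ and its extreme eigenvalues tend to $\lambda_\pm$ [3]. This gives the first limit.

The law of $(H,\xi)$ is orthogonally invariant, so we may replace $\Pi$ by an independent uniformly random projection of rank $rn$. Condition on $(H,\xi)$ and fix a unit vector $u$. Then
$$\Pi u=su+\sqrt{s(1-s)}\,w,$$
where $s=\|\Pi u\|^2\to t$ and $w$ is uniform on the unit sphere of $u^\perp$. Since $\operatorname{tr}H/N\to1$,
$$\langle\Pi u,H\Pi u\rangle=t^2\langle u,Hu\rangle+t(1-t)+o(1).$$
Polarization gives the remaining claims.

*Proof for class $\mathcal E$.* There are three steps.

*Step 1: a block model.* Let $y_i$ and $z_j$ be the rows of $Y/\sqrt m$ and $Z/\sqrt n$. Work in $(\mathbb R^r)^n\oplus(\mathbb R^r)^m$, with one block for each column and each row of $X$. For $e=(i,j)$, let $w_e$ equal $\delta^{-1/2}y_i$ in column block $j$, equal $\delta^{-1/2}z_j$ in row block $i$, and vanish elsewhere. Put $\tilde H=\sum_{e\in\Omega}w_ew_e^*$, and let $\tilde\Pi$ project onto the column blocks.

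Since $r\gg\log n$, with high probability every column contains $(1+o(1))r/(t\rho)$ samples, every row contains $(1+o(1))r/((1-t)\rho)$ samples, and $\max_e\|w_e\|=O(1)$. Also, $\tilde H$ is at most twice its block diagonal part. Each diagonal block is an $r\times r$ Wishart matrix whose norm is $O(1)$ except with probability $e^{-cr}$. Hence $\|\tilde H\|=O(1)$ with high probability.

The matrices $Y^*Y/m$ and $Z^*Z/n$ are $I+o(1)$ in operator norm. Orthonormalizing the factors therefore changes $\tilde H$ by $o(1)$, and we may take the resulting bases as $U,V$. The map $(B,B')\mapsto UB+B'V^*$ is an isometry from $\{U^*B'=0\}$ onto $T$. It identifies $H$ and $\Pi$ with the compressions of the block operators to that subspace, whose codimension is $r^2=o(N)$. Thus $\|H\|=O(1)$, and normalized traces may be computed in the block model.

*Step 2: removing one sample.* Fix $\sigma>1$ and let $\Gamma=(\tilde H+\sigma)^{-1}$. Let $g_j$ and $g_i'$ be the traces of its diagonal column and row blocks, divided by $r$. Choose $e=(i,j)$ uniformly from $\Omega$, and let $\Gamma^e$ be the resolvent with that sample removed. Write $w_e=w+w'$ with $w=\tilde\Pi w_e$. We claim that, in probability,
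$$\langle w,\Gamma^ew\rangle=t\rho g_j+o(1),\quad \langle w',\Gamma^ew'\rangle=(1-t)\rho g_i'+o(1),\quad \langle w,\Gamma^ew'\rangle=o(1). \tag{4.3}$$

Replacing $\Gamma$ by $\Gamma^e$ changes $g_j$ and $g_i'$ by $O(1/r)$. Given the other samples, the law of $e$ is within total variation distance $\delta$ of the uniform law on all positions. We may therefore take $i,j$ uniform and independent of everything else.

Let $\Gamma^{[i]}$ be the resolvent with all samples in row $i$ removed. The difference $\Gamma^{[i]}-\Gamma^e$ is positive semidefinite, with trace at most the number of those samples. Its $j$th diagonal block thus has expected trace at most $p/(mn)=\delta\to0$.

Now $\Gamma^{[i]}$ is independent of $y_i$. Conditionally on it, $\langle w,\Gamma^{[i]}w\rangle$ has mean $(n/p)\operatorname{tr}\Gamma^{[i]}_{jj}$ and variance $O(1/r)$. Since $rn/p\to t\rho$, this proves the first claim, and the second is symmetric. For the third, the block of $\Gamma^e$ joining column $j$ to row $i$ has mean squared Frobenius norm at most $r(m+n)/(mn)\to0$.

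All quantities in (4.3) are uniformly bounded with high probability. Hence the absolute errors, averaged over $e\in\Omega$, also tend to zero in probability.

*Step 3: solving for the traces.* Take the trace of $\tilde H\Gamma=I-\sigma\Gamma$ over column block $j$, and use $\Gamma w_e=\Gamma^ew_e/(1+\langle w_e,\Gamma^ew_e\rangle)$. Up to errors that vanish on average,
$$1=g_j\Big(\sigma+\operatorname*{avg}_{i:(i,j)\in\Omega}\frac1{1+t\rho g_j+(1-t)\rho g_i'}\Big),$$
and the analogous equation holds for $g_i'$. The transform $g=\int(\lambda+\sigma)^{-1}d\mu$ satisfies the Marchenko–Pastur equation $1=g(\sigma+(1+\rho g)^{-1})$.

Let $b$ and $b'$ be the averages of $|g_j-g|$ and $|g_i'-g|$ over $\Omega$. Subtracting the equations gives
$$\max(b,b')\le\sigma^{-2}\big(tb+(1-t)b'\big)+o(1).$$
Hence $b,b'\to0$, so $N^{-1}\operatorname{tr}\Gamma\to g$ and $N^{-1}\operatorname{tr}(\tilde\Pi\Gamma)\to tg$. The Sherman–Morrison formula and (4.3) then give
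$$\frac1N\operatorname{tr}(\tilde\Pi\tilde H\tilde\Pi\Gamma)=\frac1N\sum_{e\in\Omega}\langle\tilde\Pi w_e,\Gamma\tilde\Pi w_e\rangle\to tg-\frac{t^2\rho g^2}{1+\rho g}=t\int\frac{M(\lambda)}{\lambda+\sigma}\,d\mu .$$
The last equality uses $\int\lambda(\lambda+\sigma)^{-1}d\mu=g/(1+\rho g)$.

The functions $(\lambda+\sigma)^{-1}$, $\sigma>1$, span a dense subspace of the continuous functions on any interval $[0,C]$. The three trace limits therefore hold with $fh$ in place of the resolvent function. Finally, $N^{-1}\langle\xi,B\xi\rangle$ has mean $N^{-1}\operatorname{tr}B$ and variance at most $2\|B\|^2/N$, which yields (4.2). □

For fixed $l$, the vectors in (4.1) are polynomials in $H$ of bounded degree applied to $E_0$. The limiting Gram matrix of the monomials is nonsingular because $\mu$ has a density. Hence the convergence in (4.2) is uniform over unit vectors of this finite dimensional space.

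The limit of (4.1) is the following *model iteration* in $L^2(\mu)$, where $H$ is multiplication by $\lambda$ and $E_0=\varphi$:
$$E_{l+1}=E_l-\Delta_l,\qquad \Delta_l=\frac{\langle G_l,D_l\rangle}{\langle D_l,MD_l\rangle}D_l. \tag{4.4}$$
For Alg. 1, $D_0=G_0$ and
$$D_l=G_l-\frac{\langle G_l,MD_{l-1}\rangle}{\langle D_{l-1},MD_{l-1}\rangle}D_{l-1}. \tag{4.5}$$
For (4.5), or for deterministic coefficients $c_{lj}$, induction shows that $e_l$ converges to its model value provided no model direction vanishes.

We record one identity for (4.4). Put $k(D)=\langle D,HD\rangle/\langle D,MD\rangle$. A step along $D$ multiplies $\langle G,D\rangle$ by $1-k(D)$. Starting from gradient $G$, a sequence of $i$ steps along $D$ therefore subtracts $s_iD$ from the error, where
$$s_i=\big(1-(1-k(D))^i\big)\frac{\langle G,D\rangle}{\langle D,HD\rangle}. \tag{4.6}$$

### 4.2 *Proofs of Proposition 2.3 and Theorem 2.2*

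*Proof of Proposition 2.3.* The same linearization gives $D_l=G_l+\rho D_{l-1}$ and $E_{l+1}=E_l-D_l$. In $L^2(\mu)$ we have $G_l=Q_l$, where
$$Q_0=1,\qquad Q_1=1-\lambda,\qquad Q_{l+1}=(1+\rho-\lambda)Q_l-\rho Q_{l-1}.$$
These are the orthogonal polynomials of $\mu$, with $\|Q_l\|^2=\rho^l$. Therefore
$$\frac{Q_l}{\lambda}=E_l=\sum_{j\ge l}D_j=\frac1{1-\rho}\sum_{i\ge0}\rho^{\max(l-i,0)}Q_i,$$
and orthogonality gives
$$\|Q_l/\lambda\|^2=(1-\rho)^{-3}\rho^l(1+\rho-\rho^{l+1}). \tag{4.7}$$
Dividing by the value at $l=0$ completes the proof. □

*Proof of Theorem 2.2(a).* Let $F_l=\langle E_l,HE_l\rangle$. Whatever the direction, (4.4) gives $\langle G_l,\Delta_l\rangle=\langle\Delta_l,M\Delta_l\rangle$. The affine function $2M(\lambda)-\lambda$ is at least $c_t$ on $[0,4]$, so
$$F_l-F_{l+1}=\langle\Delta_l,(2M-H)\Delta_l\rangle\ge c_t\|\Delta_l\|^2. \tag{4.8}$$
By the Cauchy–Schwarz inequality,
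$$\|E_0-E_l\|^2\le l\sum_{j<l}\|\Delta_j\|^2\le\frac{lF_0}{c_t}=\frac{l\,q(\varphi)}{c_t}\|E_0\|^2 .$$

In finite dimensions, the uniform form of Lem. 4.1 gives $\|\Delta_j\|=O(\|G_j\|)$. For fixed $l$, the inequality in (4.8) then holds with error $o(\|E_0\|^2)$, simultaneously for all choices of directions. This proves (2.2). □

CGIHT projected steps along $R_l$, with the stepsize of Step 4, whenever
$$\|R_l-\mathrm{Proj}_{U_l}P_l\|>\theta\|\mathrm{Proj}_{U_l}R_l\|.$$
The left side is at least $\|R_l\|-\|\mathrm{Proj}_{U_l}R_l\|$. In both classes the smallest singular value of $\mathcal A^*$ tends to infinity, whereas $\|\mathrm{Proj}_U\mathcal A^*\|\le\|H\|^{1/2}=O(1)$. For fixed $\theta$ and $l$, with high probability every step up to $l$ is therefore a restart once $\varepsilon$ is small. Each $G_l$ is a polynomial in $H$ with constant term $1$ applied to $G_0$, so nondegeneracy follows from Lem. 4.1 and part (a) applies.

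*Proof of Theorem 2.2(b).* It suffices to construct nonzero directions in the model, where $E_0=1/\lambda$ and $G_0=1$. Constants below depend only on $t$.

Since $t<1/3$, we have $4/M(4)>2$. The moments of $\mu$ are continuous in $\rho$ up to $\rho=1$. Hence there are $j\ge1$, $\eta>0$ and $\rho_0<1$ such that $d=\lambda^j$ has $k(d)\ge2+\eta$ for all $\rho\ge\rho_0$. This implies $\langle d,Hd\rangle>2\|d\|^2$. Take $K\ge j$.

The first step gives $G_1=1-\lambda$, and $\langle G_1,d\rangle\le-\rho$. By (4.7), $\|E_1\|\le\|E_0\|$. Since $F_1=\rho/(1-\rho)$, we also have $\langle E_1,HE_1\rangle<\|E_1\|^2$ after increasing $\rho_0$.

First we build the space of directions. At steps $l=1,\dots,K-1$, take a nonzero polynomial of degree at most $l$ orthogonal to $G_l$, and add a small nonzero multiple of $G_l$ so that the sum has degree $l$. The resulting step is nonzero and arbitrarily short, and $\deg G_{l+1}=l+1$. Afterwards all polynomials of degree at most $K$ are available as directions, and $E_K$ is as close to $E_1$ as we wish.

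Next step repeatedly along $d$. By (4.6), $|s_i|$ grows geometrically. Once it exceeds a constant multiple of $\|E_0\|=(1-\rho)^{-3/2}$, the error satisfies $\langle E,HE\rangle>\|E\|^2$. Thus $\langle E,(H-I)E\rangle$ first becomes nonnegative within $O(\log\frac1{1-\rho})$ steps.

Deform the direction of that last step, through nonzero polynomials, to one orthogonal to the gradient, for which the step is zero. The intermediate value theorem supplies a direction after which $\langle E,HE\rangle=\|E\|^2$. Equivalently, $\langle E,HE\rangle=\langle E,ME\rangle$.

Finally let $W=Q_K/\lambda$ and $D=E-W$, which is a polynomial of degree at most $K$. If $\|D\|\le\|W\|$, then $\|E\|\le2\|W\|$ and we stop. Otherwise
$$|\langle D,MD\rangle-\langle HE,D\rangle|\le C\|W\|\|D\|,$$
so the stepsize along $D$ satisfies $|1-\alpha|\|D\|\le C\|W\|$. The new error is $W+(1-\alpha)D$, and (4.7) completes the proof. □

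### 4.3 *Proof of Theorem 2.4*

We first show that no direction in (4.5) vanishes. Each $G_l$ and $D_l$ is a polynomial multiple of $G_0$, and degrees refer to these polynomials. The polynomial for $G_l$ has constant term $1$, so $G_l\ne0$. Since $c_t>0$, we have $0<k(D)<2$ for all $D\neq0$.

By induction, one of the following holds at each $l\ge1$.

(i) $G_l$ results from $i\ge1$ steps along the line of $D_{l-1}$, starting at a gradient $G$ with $\deg G=\deg D_{l-1}$ and $\langle G,D_{l-1}\rangle\ne0$.

(ii) Case (i) holds at $l-1$, and $\Delta_{l-1}=0$.

Case (i) holds at $l=1$. In case (i), (4.6) gives $s_i\ne0$, so $\deg G_l=\deg D_{l-1}+1$. Hence $D_l\ne0$ and $\deg D_l=\deg G_l$. At $l+1$, case (i) holds if $\Delta_l\ne0$ and case (ii) holds otherwise.

In case (ii), $G_l=G_{l-1}$ is orthogonal to $D_{l-1}$, so $D_l\ne0$. Both $D_l$ and $D_{l-2}$ are $M$-orthogonal to $D_{l-1}$ within the plane $\mathrm{span}(G_{l-1},D_{l-2})$. They are therefore parallel, and case (i) holds at $l+1$.

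This proves nondegeneracy and the existence of the common limit $\bar e_l$.

For the rate, let $d_l=D_l/\|D_l\|_M$, where $\|D\|_M^2=\langle D,MD\rangle\le4\|D\|^2$. For $l\ge1$, the vectors $d_l,d_{l-1}$ are $M$-orthonormal and their span contains $G_l$. Moreover,
$$|\langle G_l,d_l\rangle|=\|\Delta_l\|_M,\qquad |\langle G_l,d_{l-1}\rangle|=|1-k(d_{l-1})|\,\|\Delta_{l-1}\|_M\le\|\Delta_{l-1}\|_M .$$
Expanding one factor of $\langle G_l,G_l\rangle$ in this basis gives
$$\|G_l\|^2\le\|G_l\|_M\big(\|\Delta_l\|_M^2+\|\Delta_{l-1}\|_M^2\big)^{1/2}.$$
Hence $\|G_l\|^2\le16(\|\Delta_l\|^2+\|\Delta_{l-1}\|^2)$. By (4.8),
$$F_{l-1}-F_{l+1}\ge\frac{c_t}{16}\|G_l\|^2\ge\frac{c_t\lambda_-}{16}F_l\ge\frac{c_t\lambda_-}{16}F_{l+1}.$$
Iterating, and using $\lambda_-\|E_l\|^2\le F_l$, proves (2.3). □

### 4.4 *Proof of Theorem 2.5*

We construct an orbit on the two spectral edges and then show that it is attracting. Write $M_\pm=M(\lambda_\pm)$, $J=\mathrm{diag}(1,-1)$ and $d_\pm=(M_-^{-1/2},\pm M_+^{-1/2})$.

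LEMMA 4.2 Suppose $t(4-\rho)<3$. The roots $\gamma,\gamma'$ of (2.4) satisfy $\sqrt\rho<\gamma<1$ and $|\gamma'|<\gamma$. Run (4.4)–(4.5) in $\mathbb R^2$ with $H=\mathrm{diag}(\lambda_-,\lambda_+)$ and $G_0=d_+$. Then no direction vanishes, and $\gamma^{-l}J^lG_l$ converges within a compact subset of the open positive quadrant. On the limiting orbit the coefficients are constants with $\alpha>0$ and $|\beta|<\gamma^2$.

*Proof.* We have
$$2\chi(x)=a_-(1+x)+a_+(1-x)-2(1-x^2). \tag{4.9}$$
Thus $\chi(1)=a_->0$, and direct calculation gives
$$\chi(\sqrt\rho)=\frac{t\rho(1-\rho)\,(t(4-\rho)-3)}{M_-M_+}<0 .$$
Since $\gamma+\gamma'>0$, the assertions about the roots follow.

The vectors $d_\pm$ are $M$-orthogonal and have squared $M$-norm $2$. The directions alternate between their lines as long as $J^lG_l$ is not parallel to $d_-$. Writing $J^lG_l=(M_-^{1/2}x_l,\,M_+^{1/2}y_l)$, the iteration is
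$$\begin{pmatrix}x_{l+1}\\y_{l+1}\end{pmatrix}=\mathcal K\begin{pmatrix}x_l\\y_l\end{pmatrix},\qquad \mathcal K=\begin{pmatrix}1-a_-/2&-a_-/2\\a_+/2&a_+/2-1\end{pmatrix}.$$
The characteristic polynomial of $\mathcal K$ is $\chi$. Since $x_0>y_0>0$ and $a_-<1<a_+$,
$$x_1>(1-a_-)x_0>0,\qquad y_1>(a_+-1)y_0>0 .$$

The function $\lambda/M(\lambda)$ is increasing and concave, and $(3\lambda_-+\lambda_+)/4<1$. Hence $3a_-+a_+<4$, that is, $1-a_->(\gamma+\gamma')/2$. It follows that $x_1>\gamma'x_0$, so the coefficient of $\gamma^l$ in $x_l$ is positive.

By (4.9), $a_+<2(1+\gamma)$, so the entries of the dominant eigenvector of $\mathcal K$ have the same sign. The limit of $\gamma^{-l}(x_l,y_l)$ is therefore positive. Every term of this sequence lies in the convex hull of its first two terms and its limit. This proves positivity, which excludes parallelism with $d_-$.

On the limiting orbit, each step multiplies both $G_l$ and $D_l$ by $\gamma J$, so $\alpha$ and $\beta$ are constant. In the coordinate with eigenvalue $\lambda$, the pair $(E_l,D_{l-1})$ evolves by
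$$S(\lambda)=\begin{pmatrix}1-\alpha\lambda&-\alpha\beta\\\lambda&\beta\end{pmatrix}, \tag{4.10}$$
which has trace $1+\beta-\alpha\lambda$ and determinant $\beta$. It has eigenvalue $\gamma$ at $\lambda_-$ and eigenvalue $-\gamma$ at $\lambda_+$. With $\gamma_0=2\sqrt\rho/(1+\rho)$, these two conditions give
$$\alpha=\frac{1+\beta}{1+\rho},\qquad \beta=\frac{\gamma(\gamma_0-\gamma)}{1-\gamma\gamma_0}.$$
The inequality $\beta>-\gamma^2$ follows from $\gamma<1$. The inequality $\beta<\gamma^2$ is equivalent to $\gamma_0<2\gamma/(1+\gamma^2)$, which follows from $\gamma>\sqrt\rho$. In particular $\alpha>0$. □

*Proof of Theorem 2.5.* By (4.9),
$$\frac{a_-}{1-\gamma}=2-\frac{a_+}{1+\gamma}.$$
As $\rho\to1$, we have $\gamma\to1$, $a_+\to4/(1+3t)$ and $a_-\sim\lambda_-/(1-t)$. This gives (2.5).

For (b), choose profiles for which the normalized measures $\lambda^2\varphi^2d\mu$ converge weakly to the measure on $\{\lambda_-,\lambda_+\}$ with weights proportional to $1/M_\pm$. For fixed $l$, $\bar e_l$ depends continuously on finitely many moments wherever no direction vanishes. It therefore converges to the relative error of the orbit in Lem. 4.2. That error is at least a positive constant times $\gamma^l$.

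For (a), we work at a large fixed dimension and proceed in three steps.

*Step 1: a curve of fixed points.* Parametrize a rank $r$ matrix $X'$ near $X$ by $\mathrm{Proj}_T(X-X')=su$, with $\|u\|=1$. An iteration of Alg. 1 depends on the previous direction $P$ only through its line $[P]$. Two iterations therefore define a map $\Psi$ of $(s,u,[P])$.

The residual and the new error are smooth functions that vanish at $s=0$, so their quotients by $s$ are smooth. Hence $\Psi$ extends smoothly to $s=0$ wherever the linearized denominators and errors are nonzero. On $s=0$ it is the normalized linearized iteration. The $T^\perp$ component of $P$ does not influence the other variables there.

Almost surely, the eigenvalues $\lambda_1<\dots<\lambda_N$ of $H$ are simple. Let $\mathcal V$ be the plane spanned by the two extreme eigenvectors. It is invariant under the linearized iteration.

Within $\mathcal V$, the directions alternate between a line $\ell$ and its orthogonal complement for the form $\langle\Pi\,\cdot,H\Pi\,\cdot\rangle$. The two steps act linearly on the gradient. By Lem. 4.1, for $\ell$ near the line of $d_+$, this map is with high probability as close as we wish to $\mathcal K^2$ in the coordinates of Lem. 4.2. It therefore has a simple dominant eigenvalue $z(\ell)$ near $\gamma^2$ and a second eigenvalue $z'$ with $|z'|<z$.

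Along the dominant eigenvector the coefficients have period two. Call them $\alpha_0,\beta_0,\alpha_1,\beta_1$. They are close to the constants of Lem. 4.2, so $B=\beta_0\beta_1$ satisfies $|B|<z^2<z$. The normalized $T^\perp$ component of $P$ obeys an affine recursion with multiplier $B/z$, which has a unique fixed point. Varying $\ell$ thus gives a smooth curve of fixed points of $\Psi$.

*Step 2: the curve is attracting.* The invariances just described make the derivative of $\Psi$ block triangular. Its eigenvalues are:

- $1$, along the curve;
- $z'/z$, for the direction of the error within $\mathcal V$;
- $z$, for $s$;
- $B/z$, for the $T^\perp$ component of $P$;
- those of $z^{-1}S_1(\lambda_i)S_0(\lambda_i)$ for $1<i<N$, where $S_j$ is (4.10) with coefficients $\alpha_j,\beta_j$.

The product $S_1(\lambda)S_0(\lambda)$ has determinant $B$. Its trace $\Theta(\lambda)$ is a quadratic with leading coefficient $\alpha_0\alpha_1>0$. The product has eigenvalue $z$ at both $\lambda_1$ and $\lambda_N$, so strict convexity gives $\Theta(\lambda_i)<z+B/z$ for $1<i<N$.

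For the limiting coefficients,
$$\Theta(\lambda)=(1+\beta-\alpha\lambda)^2-2\beta\ge-2|\beta|>-(\gamma^2+\beta^2/\gamma^2).$$
This inequality has a fixed margin, so it persists at large dimension. Thus $|\Theta(\lambda_i)|<z+B/z$ and $|B|<z^2$. These conditions place both roots of $x^2-\Theta(\lambda_i)x+B$ in the disc $|x|<z$. All eigenvalues transverse to the curve consequently have modulus below one.

Near any point of the curve, choose coordinates $(v,w)$ in which the curve is $\{w=0\}$. In a suitable norm, $\Psi$ contracts $w$ by a fixed factor and changes $v$ by $O(\|w\|)$. Summing a geometric series shows that all sufficiently close orbits remain close and converge to a point of the curve.

*Step 3: the starting points.* Start the linearized iteration with $G_0=d_+\in\mathcal V$ and with the residual as first direction. Because the dominant eigenvalue is separated, the normalized gradients are close to those in Lem. 4.2, uniformly in $l$. No denominator vanishes, and the states at even iterations converge to a point of the curve.

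After finitely many iterations this orbit lies in the attracting neighbourhood of Step 2. By continuity, so does the nonlinear orbit for every sufficiently small $s>0$ and every $u$ near $H^{-1}d_+/\|H^{-1}d_+\|$. These starting points form a relatively open set with $X$ in its closure. Along each such orbit, $s_{2l+2}/s_{2l}$ tends to a value $z(\ell)$, which can be made arbitrarily close to $\gamma^2$. Since $\|X_l-X\|_F$ is comparable to $s_l$, and consecutive values of $s_l$ are comparable, part (a) follows. □

## 5. Conclusion and future directions

In the local, high dimensional limit, a line search on the column space replaces the Hessian $H$ by $tH+(1-t)I$, for both Gaussian and entry sensing. When $\lim m/n<2$, the added multiple of the identity forces every step to reduce the objective by an amount proportional to its squared length. This excludes acceleration for all nondegenerate combinations of past residuals, and CGIHT attains the resulting order of complexity.

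Three questions remain open. We have shown that $\gamma$ is the rate on an open set of starting points, but not that it is the rate from a typical start or from the thresholded initialization of [4]. Extending Thm. 2.5(a) to entry sensing would require control of the extreme eigenvalues and eigenvectors of $H$, which Lem. 4.1 does not provide. Finally, if the restarting parameter of CGIHT projected grows with the dimension, the algorithm can use projected directions outside Def. 2.1, and we do not know whether these permit acceleration.
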